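# Periodic trawl processes with long memory and a Gaussian component: Period estimation, asymptotic normality and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the estimation of the unknown period of a periodic trawl process from $n$ equidistant observations. The trawl function decays like $u^{-H}$ with $1<H<2$, and the Lévy seed has finite variance and a non-zero Gaussian component. The periodic kernel has bounded variation, a dominant first harmonic, and Fourier coefficients of order $k^{-\beta}$, $\beta\ge1$. For almost every period in a known compact range above two sampling intervals, we construct an estimator which is asymptotically normal at the rate
$$n^{1+3(2-H)/(4\beta)}.$$
This is polynomially faster than the classical rate $n$ for locating a spectral pole. The estimator requires no knowledge of $H$, $\beta$, the kernel or the seed, and it yields asymptotically exact confidence intervals. For Gaussian seeds, and for an explicit range of $(H,\beta)$ also with finite-activity jumps, no estimator is faster on a set of periods of positive measure. For Gaussian seeds, no estimator is uniformly faster than $n$ near a rational period.

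*MSC2020 subject classifications:* Primary 62M15, 62G20; secondary 60G10, 60F05, 60E07.

## 1 Introduction

Electricity prices, climate indices and sunspot counts oscillate without repeating themselves exactly. A basic question about such a series is the length of its cycle. How accurately this can be determined depends on how the cycle is modelled.

For a smooth deterministic signal in noise, the frequency can be estimated at the rate $n^{3/2}$, see Walker (1971), Quinn and Thomson (1991), Hall et al. (2000), Castillo (2007) and Serra (2026). Discontinuous signals allow the rate $n^2$, see Höpfner and Kutoyants (2010). In these models the phase is preserved over the whole sample.

Stationary models let the phase drift, and describe a persistent cycle by a pole of the spectral density, as in Gray et al. (1989). Giraitis et al. (2001) estimate the location of the pole at the rate $n$ in parametric models, without a limit distribution. Hidalgo and Soulier (2004) almost reach this rate semiparametrically, and Hidalgo (2005) obtains asymptotic normality at a slower rate. See Kreiss et al. (2025) for recent work on sharp spectral peaks. None of these papers obtains a rate faster than $n$.

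Periodic trawl processes were introduced by Veraart (2023) as an extension of the trawl processes of Barndorff-Nielsen (2011) and Barndorff-Nielsen et al. (2014). Her inference theory requires short memory, and her moment estimators take the period as known. Her fits to electricity prices, however, lie well inside the long-memory range. She leaves the long-memory theory open and mentions only preliminary simulations for an unknown period. For non-periodic trawl processes with long memory, see Doukhan et al. (2019, 2020), Talarczyk and Treszczotko (2020) and Pakkanen et al. (2021).

We treat long memory and an unknown period together. The problem differs from that of a single pole, because the spectral density has a pole at every non-zero harmonic of the kernel. For a non-smooth kernel and an irrational period, aliasing spreads infinitely many poles over the circle.

The following heuristic explains the rate. The $k$th pole rises above the background in a sample of size $n$ as long as $k^{-2\beta}n^{2-H}\gtrsim1$. It can then be located to within $1/n$, which gives the fundamental frequency to within $1/(nk)$. Averaging over the $K\asymp n^{(2-H)/(2\beta)}$ visible harmonics leaves an error of order $1/(nK^{3/2})$. The faintest visible harmonics therefore carry most of the information.

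### 1.1 Outline and main contributions

Section 2 states the assumptions and describes the spectrum, and Section 3 defines the estimator. Section 4 gives asymptotic normality at the rate $nK^{3/2}$ and confidence intervals. These results need a Gaussian component, finite variance, a kernel with polynomially decaying Fourier coefficients and dominant first harmonic, and a Diophantine condition which almost every period satisfies. Section 5 gives matching lower bounds for Gaussian seeds and for some seeds with jumps. It also shows that an exceptional set of periods cannot be avoided. Section 6 concludes, and the proofs are in the Appendix.

Summing the periodogram over harmonics is classical, see Quinn and Thomson (1991). We use only a growing band of high harmonics, selected from the data and weighted to suppress aliasing.

## 2 Periodic trawl processes with long memory

### 2.1 Definition and assumptions

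Let $L$ be a homogeneous Lévy basis on $\mathbb R^2$ with characteristic triplet $(\zeta,a,\ell)$. We observe $Y_1,\dots,Y_n$, where
$$Y_t=\int_{\mathbb R\times(-\infty,t]}\varphi(\omega(t-s))\,\mathbb I_{(0,g(t-s))}(x)\,L(dx,ds).$$
The waveform $\varphi$ is real and $2\pi$-periodic, with Fourier coefficients $c_j$. The period is $\tau=2\pi/\omega$, and $\omega$ lies in a known compact interval $\Omega\subset(0,\pi)$.

For real $x$, $\|x\|$ is the distance from $x$ to $2\pi\mathbb Z$. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the model but not on the sample size.

**Assumption 1.**

1. $g(u)=\Lambda((u,\infty))$, where $\Lambda$ has a density $\asymp(1+T)^{-H-1}$ on $(0,\infty)$ and $1<H<2$.
2. $a>0$ and $\kappa_2:=a+\int\xi^2\ell(d\xi)<\infty$.
3. $\varphi$ has bounded variation over a period and is not almost everywhere zero.

**Assumption 2.** We have $|c_1|>|c_k|$ for all $k\ge2$. For some $\beta\ge1$, $|c_k|\lesssim k^{-\beta}$ for $k\ge 1$, and
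$$\liminf_{K\to\infty}K^{2\beta-1}\sum_{xK\le k<yK}|c_k|^2>0\qquad\text{for all }1\le x<y\le2 .$$

**Assumption 3.** There is a $\mu$ with $1<\mu<\min\{2,1/(2-H)\}$ such that $\|k\omega\|\gtrsim k^{-\mu}$ for $k\ge1$.

By the Borel–Cantelli lemma, Assumption 3 holds for almost every $\omega$. The dominance of $c_1$ is used only to identify the fundamental frequency in the first step of the estimator.

### 2.2 Second-order properties

Put $G(h)=\int_h^\infty g(u)\,du$ and $R(x)=\sum_j|c_j|^2e^{ijx}$.

**Proposition 1.** *Under Assumption 1, for $h\geq 0$,*
$$\gamma(h):=\mathrm{Cov}(Y_0,Y_h)=\kappa_2\{G(h)R(\omega h)+e_\omega(h)\},\qquad |e_\omega(h)|\lesssim g(h).$$
*The sampled process has a spectral density $f$, normalised by $\gamma(h)=(2\pi)^{-1}\int_{-\pi}^\pi f(\lambda)e^{ih\lambda}d\lambda$. It is bounded away from zero and satisfies*
$$f(\lambda)=\kappa_2\sum_{j\in\mathbb Z}|c_j|^2F(\lambda-j\omega)+O(1),\qquad F(x)\asymp\|x\|^{H-2}.$$

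**Remark 1.** Veraart (2023, Section 2.3.1) states that $\gamma/G$ is exactly periodic. In general this holds only asymptotically. For $\varphi=\sin$ and the supGamma function below, integration by parts gives $e_\omega(h)=g(h)\sin(\omega h)/(4\omega)+O(h^{-H-1})$. Thus $e_\omega/G$ tends to zero without vanishing identically. We do not use the exact factorisation.

### 2.3 Examples

**Example 1.** The supGamma function $g(u)=(1+u/\alpha)^{-H}$, with $\alpha>0$ and $1<H<2$, satisfies part 1 of Assumption 1.

**Example 2.** Let $\varphi$ be piecewise smooth, and let its first discontinuous derivative have order $\beta-1$, with jumps $z_l$ at points $x_l$. Then
$$c_k=(2\pi)^{-1}(ik)^{-\beta}\sum_lz_le^{-ikx_l}+O(k^{-\beta-1}).$$
The squared modulus of the sum averages to $\sum z_l^2$ over long intervals of $k$, so both decay conditions in Assumption 2 hold. The whole of Assumption 2 holds for the indicator of a proper arc and for the sawtooth, with $\beta=1$, and for $\max(\sin,0)$, with $\beta=2$.

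## 3 Estimation of the period

Let $I_N(\lambda)=N^{-1}|\sum_{t=1}^NY_te^{-it\lambda}|^2$. A high harmonic is uninformative if aliasing places it next to a strong low harmonic. We therefore use the weights
$$w_k(\omega')=\min\Big\{1,\ \min_{|j|<\sqrt k}(1+|j|)^2\|(k-j)\omega'\|\Big\}.$$
Given a preliminary value $\omega'$, consider the criterion
$$x\mapsto\sum_{K\le k<2K}w_k(\omega')\,I_N(kx),\qquad |x-\omega'|\le\frac3{NK}.\tag{1}$$
Write $\mathcal R_{N,K}(\omega')$ for its smallest maximiser and $\mathcal O_{N,K}(\omega')$ for its maximum minus its minimum.

**Algorithm 1.**

1. Set $K=\lceil(\log n)^2\rceil$, $N=\lceil\exp\sqrt{\log n}\,\rceil$ and $m=N^2$. Draw $\theta$ uniformly from $[1,2]$, independently of the data.
2. With $\hat\gamma(h)=n^{-1}\sum_{t=1}^{n-|h|}Y_tY_{t+|h|}$, let $\omega'$ maximise over $\lambda\in\Omega$ the function
$$\hat f(\lambda)=\sum_{|h|<m}(1-|h|/m)\hat\gamma(h)\cos(h\lambda).$$
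3. While $N<n$, replace $\omega'$ by $\mathcal R_{N,K}(\omega')$ and then $N$ by $\min(2N,n)$.
4. While $\mathcal O_{n,K}(\omega')\ge\theta K$ and $K<\sqrt n$, replace $\omega'$ by $\mathcal R_{n,K}(\omega')$ and then $K$ by $2K$.
5. Return $\hat K=K$ and $\hat\omega_n=\mathcal R_{n,K}(\omega')$.

Step 4 moves to higher harmonics until their peak fades. The threshold is randomised only to rule out asymptotic ties.

## 4 Asymptotic theory for the estimator

Set
$$\rho=1+\frac{3(2-H)}{4\beta},\qquad r_n=n^\rho .$$

### 4.1 Asymptotic normality

**Theorem 1.** *Under Assumptions 1–3, there are deterministic numbers $\sigma_n(K)>0$ and a constant $C$ such that*
$$\frac{\hat\omega_n-\omega}{\sigma_n(\hat K)}\xrightarrow{d}\mathrm N(0,1),\qquad \mathbb P\big(C^{-1}\le r_n\sigma_n(\hat K)\le C\big)\to1 .$$
*In particular, $\hat\omega_n-\omega$ and $2\pi/\hat\omega_n-\tau$ are $O_{\mathbb P}(n^{-\rho})$.*

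The normalisation is defined in (A.12). The jumps may have infinite activity, and no moments beyond the second are needed.

For $H=1.264$, one of the estimates in Veraart (2023), the exponent is $\rho=1.552$ for a discontinuous waveform and $\rho=1.276$ for a waveform with corners.

### 4.2 Confidence intervals

Fix $d\ge2$ and split $[\hat K,2\hat K)$ into $d$ intervals of equal length. Let $\hat\omega_n^{(\nu)}$ be the result of Step 5 when the sum in (1) is restricted to the $\nu$th interval. The convex-hull construction of Kuchibhotla et al. (2024) then avoids estimating $\sigma_n$.

**Theorem 2.** *Under Assumptions 1–3, the interval $[\min_\nu\hat\omega_n^{(\nu)},\max_\nu\hat\omega_n^{(\nu)}]$ has length $O_{\mathbb P}(n^{-\rho})$, and it contains $\omega$ with probability tending to $1-2^{1-d}$.*

## 5 Lower bounds

In this section $g$, $\varphi$ and the triplet are known. We write $\mathbb P_\omega$ for the law of the sample and $\tilde\omega_n$ for an arbitrary, possibly randomised, estimator.

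### 5.1 Optimality for almost every period

Define
$$\bar r_n^{\,2}=n^2\Big(1+\sum_{j\ge1}j^2\min\{1,n^{2-H}|c_j|^2\}^2\Big).$$
Splitting the sum at $j=n^{(2-H)/(2\beta)}$ shows that $\bar r_n\lesssim r_n$ under Assumption 2.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) If $\ell=0$, there is a constant $C$ such that, for every estimator and every $x>0$,*
$$\limsup_{n\to\infty}\int_\Omega\mathbb P_\omega\big(\bar r_n|\tilde\omega_n-\omega|\le x\big)\,d\omega\le C\sqrt x .\tag{2}$$

*(ii) Let Assumption 2 hold as well. Suppose that $\ell=0$, or that $\ell$ is finite and $H\rho>\max\{3/2,\,2\beta/(2\beta-1)\}$. Then (2) holds with $r_n$ in place of $\bar r_n$. Consequently, the set of $\omega$ at which $\tilde\omega_n-\omega=o_{\mathbb P}(n^{-\rho})$ has Lebesgue measure zero.*

In these cases, not knowing the trawl function, the waveform or the seed costs nothing in the rate. For $\beta=1$, the inequality in (ii) reads $H>4/3$.

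For a trigonometric polynomial, $\bar r_n\asymp n$. With a Gaussian seed, infinitely many harmonics are therefore necessary to exceed the classical rate on a set of positive measure.

### 5.2 Rational periods

**Theorem 4.** *Let Assumption 1 hold with $\ell=0$, and let $\omega_0\in2\pi\mathbb Q$ be an interior point of $\Omega$. There is an $\varepsilon>0$ such that, for all large $n$ and every estimator,*
$$\max_{\omega\in\{\omega_0,\ \omega_0+3\varepsilon/n\}}\mathbb P_\omega\big(n|\tilde\omega_n-\omega|>\varepsilon\big)\ge\tfrac14 .$$
*Moreover, if $a_n/n\to\infty$, the set of $\omega$ at which $\tilde\omega_n-\omega=O_{\mathbb P}(1/a_n)$ is meagre.*

At a rational period, aliasing places the harmonics on finitely many poles, where the strong ones hide the faint ones.

## 6 Conclusion and outlook

Under Assumptions 1 and 2, almost every period can be estimated at the rate $n^{1+3(2-H)/(4\beta)}$, with a normal limit and feasible confidence intervals. The rate is optimal for the seeds covered by Theorem 3.

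The results concern rates, and we do not claim that the asymptotic variance is minimal. They do not cover pure-jump seeds. For seeds with jumps outside Theorem 3(ii), the upper bound holds but may not be sharp. The finite-sample behaviour of Algorithm 1 has not been studied.

## A Appendix

### A.1 Proof of the second-order properties

The substitution $x=g(T)$ gives
$$Y_t=\int\psi_{s,T}(t)\,L(ds,dT),\qquad \psi_{s,T}(t)=\varphi(\omega(t-s))\,\mathbb I\{s\le t<s+T\},$$
where $L$ now has control measure $\Pi(ds,dT)=ds\,\Lambda(dT)$. We call $\psi_{s,T}$ a pulse of duration $T$. For constant $\varphi$, this is the representation familiar from infinite source Poisson models, see Faÿ et al. (2007).

Let $\Phi_T(x)=\sum_{h\in\mathbb Z}(T-|h|)_+e^{ihx}$. It equals $|\sum_{t=1}^Te^{itx}|^2$ for integer $T$ and is linear in $T$ between integers. Hence $0\le\Phi_T\le\Phi_T(0)$. Summation by parts gives the first of the following bounds, and the second is immediate:
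$$|\Phi_T^{(p)}(x)|\lesssim(1+T)^p\min\{1+T,\|x\|^{-1}\}^2\quad(p\le3),\qquad \Phi_T(x)\gtrsim T^2\ \text{ if }T\|x\|\le1.\tag{A.1}$$

**Proof of Proposition 1.** Put $\Psi(y,x)=\int_0^y\{\varphi(z)\varphi(z+x)-R(x)\}dz$. This function is periodic in $y$ and bounded. It is Lipschitz in both variables because $\varphi$ has bounded variation. For $h\ge0$,
$$\int\psi_{s,T}(0)\psi_{s,T}(h)\,ds=(T-h)_+R(\omega h)+\omega^{-1}\Psi(\omega(T-h)_+,\omega h).$$
Integration against $\Lambda$ gives the covariance formula. It also gives
$$|e_{\omega+\delta}(h)-e_\omega(h)|\lesssim\delta\int(1+T)\Lambda(dT)\lesssim\delta.\tag{A.2}$$

For a seed of unit variance, the pulses with durations in a set $\mathcal A$ have spectral density
$$\begin{aligned}f^{\mathcal A}(\lambda)&=\int_{\mathcal A}\int_0^1\Big|\sum_{t\ge0}\varphi(\omega(t+y))\mathbb I\{t+y<T\}e^{-it\lambda}\Big|^2dy\,\Lambda(dT)\\&=\sum_j|c_j|^2F^{\mathcal A}(\lambda-j\omega)+O\Big(\int_{\mathcal A}(1+T)\Lambda(dT)\Big),\end{aligned}\tag{A.3}$$
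where $F^{\mathcal A}=\int_{\mathcal A}\Phi_T\,\Lambda(dT)$. By (A.1), $F=F^{(0,\infty)}$ satisfies $F(x)\asymp\|x\|^{H-2}$.

The inner sums for $T$ and $T+1$ differ by one term. The two corresponding $y$-integrals therefore add up to at least $\frac12\int_T^{T+1}\varphi(\omega u)^2du$. Integrating over $T$ shows that
$$f^{\mathcal A}\gtrsim1\quad\text{whenever }\mathcal A\supset(0,\,2+2\pi/\omega].\tag{A.4}$$
All these bounds are uniform for $\omega\in[\min\Omega,\pi]$. ∎

### A.2 Arithmetic estimates

Assumptions 1–3 are in force in Sections A.2–A.6. The letter $\eta$ denotes a small positive constant that may change from line to line. We use two classical results.

* *The Denjoy–Koksma inequality* (Herman 1979, Chapter VI). Let $\chi$ be $2\pi$-periodic with mean $\bar\chi$ and variation $|\chi|_{BV}$. If $b,q$ are coprime and $|\omega/2\pi-b/q|\le q^{-2}$, then $|\sum_{t=1}^q\chi(x+t\omega)-q\bar\chi|\lesssim|\chi|_{BV}$ for all $x$.
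* *The Montgomery–Vaughan (1974) inequality.* If the $\lambda_k$ are $\delta$-separated modulo $2\pi$ and $h$ runs over $J$ consecutive integers, then
$$\sum_h\Big|\sum_k\alpha_ke^{i\lambda_kh}\Big|^2=(J+O(1/\delta))\sum_k|\alpha_k|^2.\tag{A.5}$$

A *block* is a set of integers $\mathcal K=\{k:xK\le k<yK\}$ with fixed $1\le x<y\le2$. Write $w_k=w_k(\omega)$ and
$$b_k=\sum_{j\ne k}|c_j|^2\|(k-j)\omega\|^{H-2}.$$

**Lemma 1.**

*(i) $|\sum_{t=1}^N\chi(x+t\omega)-N\bar\chi|\lesssim|\chi|_{BV}N^{1-1/\mu}$.*

*(ii) $w_kb_k\lesssim1$ and $\sum_{K\le k<2K}b_k\lesssim K^H$. The first bound remains true if $H$ is replaced by $H-\eta$ in the definition of $b_k$.*

*(iii) For every block and all large $K$, $\sum_{\mathcal K}w_k|c_k|^2\asymp K^{1-2\beta}$ and $\sum_{\mathcal K}w_k^2\asymp K$.*

*Proof.* (i) Dirichlet's theorem gives coprime $b,q$ with $q\le N$ and $|q\omega/2\pi-b|<1/N$. Assumption 3 forces $q\gtrsim N^{1/\mu}$. The complete runs of length $q$ contribute an error $\lesssim|\chi|_{BV}N/q$. Fewer than $N/2$ terms remain, and iterating gives a geometric series.

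(ii) If $j$ runs over integers in an interval of length $O(J)$, the points $j\omega$ are separated by $\gtrsim J^{-\mu}$. Omitting the point nearest to $x$, we obtain
$$\sideset{}{'}\sum_j\|x-j\omega\|^{H-2}\lesssim J^{\mu(2-H)+H-1}\le J^H,\qquad \sideset{}{'}\sum_j\|x-j\omega\|^{-\alpha}\lesssim J^{\mu\alpha}\quad(\alpha>1).\tag{A.6}$$

Consider a dyadic shell $J\le1+|j|<2J$, with $j\neq k$. In it, $\|(k-j)\omega\|\gtrsim w_kJ^{-2\mu}$. For $|j|<\sqrt k$ this follows from the definition of $w_k$. Otherwise $|k-j|\lesssim J^2$, and it follows from Assumption 3. Thus
$$b_k\lesssim\sum_{J\text{ dyadic}}J^{-2}\big(w_k^{H-2}J^{2\mu(2-H)}+J^H\big)\lesssim w_k^{-1}.$$
Only strict inequalities on $H$ were used, so the same argument applies to $H-\eta$. Using (A.6) for the sum over $k$ instead gives
$$\sum_{K\le k<2K}b_k\lesssim\sum_j(1+|j|)^{-2}\{(|j|+K)^{\mu(2-H)}+K^H\}\lesssim K^H .$$

(iii) If $w_k<\varepsilon<1$, then $k\omega$ lies within $\varepsilon(1+|j|)^{-2}$ of $j\omega$ for some $|j|<\sqrt{2K}$. By (i), applied to indicators of arcs, this happens for $O(\varepsilon K+K^{3/2-1/\mu})$ values of $k\in[K,2K)$. The second term is $o(K)$ because $\mu<2$. Now take $\varepsilon$ small and use Assumption 2. ∎

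### A.3 Expansion of the criterion

Let $X=(Y_t-\mathbb EY_t)_{t\le N}$, with covariance matrix $\Sigma$. If $L$ has jumps $\xi_l$ at the points $(s_l,T_l)$, put
$$[L]=a\Pi+\sum_l\xi_l^2\delta_{(s_l,T_l)},\qquad\text{so that }\ \mathbb E[L]=\kappa_2\Pi .$$
Ordering the pulses by $s$ makes $X$ the terminal value of a square-integrable martingale with independent increments. For a symmetric matrix $B$, integration by parts and the Itô isometry give
$$X^\top BX=\int\psi^\top B\psi\,d[L]+\mathcal Q(B;X),\qquad \mathbb E\mathcal Q=0,\quad\mathbb E\mathcal Q^2=2\,\mathrm{tr}\{(B\Sigma)^2\}.\tag{A.7}$$

Let $V=V(s,T)\le N$ be the number of integers in $[1,N]\cap[s,s+T)$. Distinguishing pulses by the first such integer, we get, for integers $0\le h<N$,
$$\Pi(V>h)\le G(h)+Ng(h)\lesssim N(1+h)^{-H}.\tag{A.8}$$
Also $\int(V-h)_+d\Pi=(N-h)G(h)$. Applying Lemma 1(i) to $\varphi(\cdot)\varphi(\cdot+\omega h)$ gives the pathwise identity
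$$\frac1N\int\sum_{t=1}^{N-h}\psi(t)\psi(t+h)\,d[L]=\hat G(h)R(\omega h)+O(\hat e(h)),\tag{A.9}$$
where
$$\hat G(h)=\frac1N\int(V-h)_+\,d[L],\qquad \hat e(h)=\frac1N\int V^{1-1/\mu}\,\mathbb I\{V>h\}\,d[L].$$
Both functions are non-increasing. By (A.8), $\mathbb E\hat e(h)\lesssim(1+h)^{1-1/\mu-H}$, which is summable by Assumption 3.

For the rest of this section, $N$ and $K$ are large and
$$S:=N^{2-H}K^{-2\beta}\ge S_0$$
for a fixed $S_0>0$. Then $K\lesssim N^{(2-H)/2}$, and so $K^{2\mu}/N\lesssim N^{-\eta}$.

Given functions $v_k$ on $[0,1]$ with $|v_k|+|v_k'|\lesssim1$, put
$$D_k=N^{-1/2}\sum_{t=1}^Nv_k(t/N)X_te^{-ik\omega t}.$$
A matrix $P$ with $PX=(\sqrt{w_{|k|}}D_k)_{k\in\pm\mathcal K}$ is called a *Fourier matrix* of the block $\mathcal K$. Let $\Delta_N(x)=N^{-1}\min\{N,\|x\|^{-1}\}^2$.

**Lemma 2.** *We have*
$$\mathbb E|D_k|^2\lesssim\int f(\lambda)\Delta_N(\lambda-k\omega)\,d\lambda\lesssim S+b_{|k|},\qquad \|P\Sigma P^*\|_{\rm op}\lesssim S .$$
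*If $P$ and $P'$ are Fourier matrices of disjoint blocks with the same $K$, then $\|P\Sigma P'^*\|_{\rm op}\lesssim\sqrt S\,N^{-\eta}$.*

*Proof.* By summation by parts, the transfer function $\tau_k$ of $D_k$ satisfies $|\tau_k(\lambda)|^2\lesssim\Delta_N(\lambda-k\omega)$. The convolution of $\|\cdot\|^{H-2}$ with $\Delta_N$ is $\lesssim(\|x\|+1/N)^{H-2}$. Proposition 1 now gives the first claim.

Choose disjoint arcs $E_k$ of radius $\asymp K^{-\mu}$ around the points $k\omega$, $K\le|k|<2K$. By the spacing of these points,
$$\sum_k|\tau_k(\lambda)|^2\,\mathbb I\{\lambda\notin E_k\}\lesssim K^{2\mu}/N\lesssim N^{-\eta}.$$
For a unit vector $\alpha$, the function $\sum_k\alpha_k\sqrt{w_{|k|}}\tau_k$ therefore differs by $O(N^{-\eta})$, uniformly in $\lambda$, from $\sum_k\alpha_k\sqrt{w_{|k|}}\tau_k\mathbb I_{E_k}$. By Lemma 1(ii), the latter function has squared $L^2(f)$-norm $\lesssim S$. For disjoint blocks, two such functions have disjoint supports. Since $f$ is integrable, both operator bounds follow. ∎

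For $|u|\le6$ and $|\omega'-\omega|\le3/(NK)$, put $\omega_u=\omega+u/(NK)$ and
$$M(u;\omega')=\sum_{k\in\mathcal K}w_k(\omega')I_N(k\omega_u).$$
Let $B_u$ be the matrix with entries $N^{-1}\sum_{\mathcal K}w_k\cos(k\omega_u(t-t'))$. Define
$$Q(u)=\mathcal Q(B_u;X),\qquad A(u)=\sum_{k\in\mathcal K}w_k|c_k|^2\,\frac1N\int\Phi_V\Big(\frac{ku}{KN}\Big)d[L].$$
Split $A=A_G+A_J$ according to the Gaussian and jump terms of $[L]$. Both summands are even, non-negative and maximal at $0$, and $A_G$ is deterministic. Finally, let $\Gamma_N=N^{H-3}\sum_l\xi_l^2V(s_l,T_l)^2$.

**Lemma 3.** *The remainder $U=M-A-Q$ and the term $Q$ satisfy*
$$\mathbb E\sup_{u,\omega'}|\partial_u^pU|\lesssim\sqrt K\,SN^{-\eta}\quad(p=1,2),\qquad\mathbb E\sup_u|Q^{(p)}|^2\lesssim KS^2\quad(p\le2).$$
*With constants that do not depend on $S_0$, and for $p\le3$,*
$$A_G(0)-A_G(u)\ge C_1KSu^2,\qquad|A_G^{(p)}|\lesssim KS,\qquad|A_J^{(p)}|\lesssim KS\,\Gamma_N .$$

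*Proof.* **The signal.** We have
$$A_G(u)=a\sum_{\mathcal K}w_k|c_k|^2\sum_{|h|<N}(1-|h|/N)G(|h|)\cos\frac{hku}{KN}.$$
Every term of $A_G(0)-A_G(u)$ is non-negative. Keeping those with $|h|\le N/12$ and using Lemma 1(iii) gives the lower bound. The upper bounds follow from (A.1) and (A.8).

**The term $Q$.** Take $v_k(y)=(-iky/K)^pe^{-ikuy/K}$. By Leibniz' rule, each $\partial_u^pB_u$, $p\le3$, is a sum of boundedly many products $P^*P'$ of Fourier matrices. By Lemma 2,
$$\Sigma^{1/2}(\partial_u^pB_u)\Sigma^{1/2}\ \text{ has rank }\lesssim K\text{ and operator norm }\lesssim S.\tag{A.10}$$
The claim follows from (A.7) and the inequality $\sup|z|^2\lesssim\int_{-6}^6(|z|^2+|z'|^2)\,du$.

The remainder $U$ has four sources, which we bound in turn.

**(a) Replacing $w_k(\omega')$ by $w_k$.** The weights differ by $\lesssim K^2|\omega'-\omega|\lesssim K/N$. The Fourier transform of a bounded constant at $k\omega_u$, and its $u$-derivatives, are $O(N^{-1/2}\|k\omega\|^{-1})=O(1)$. Lemma 2 and the last inequality thus give $\mathbb E\sup_u|\partial_u^pI_N(k\omega_u)|\lesssim S+b_k$. The total error is $\lesssim(K/N)(KS+K^H)$. This suffices, because $K^{H+1/2}\lesssim N^{3/4}$.

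**(b) Replacing $Y$ by $X$.** The transforms of the constant mean have squared sum $\lesssim N^{-1}\sum_{\mathcal K}\|k\omega\|^{-2}\lesssim N^{-\eta}$. By the Cauchy–Schwarz inequality and Lemma 2, the error is $\lesssim\sqrt{KS}\,N^{-\eta}$.

We are left with $X^\top B_uX$. By (A.7) and (A.9), it equals
$$Q(u)+\sum_{k\in\mathcal K}w_k\sum_j|c_j|^2\frac1N\int\Phi_V(k\omega_u-j\omega)\,d[L],$$
plus the contribution of the error in (A.9). The terms with $j=k$ form $A(u)$.

**(c) The terms with $j\ne k$.** Since $V\le N$, a shift of the argument by $O(1/N)$ changes the upper bound in (A.1) only by a constant factor. By (A.8) and (A.6), the expected supremum of the first or second derivative is at most a constant times
$$\begin{aligned}&\frac1N\sum_j|c_j|^2\sum_{k\in\mathcal K,\,k\ne j}\min\{N,\|(k-j)\omega\|^{-1}\}^{3-H}\\&\qquad\lesssim\frac{K^{\mu(3-H)}}N+\sum_{j\ge1}\frac{\min\{N,j^\mu\}^{3-H}}{Nj^2}\lesssim N^{-\eta}.\end{aligned}$$
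The last step uses $\min\{N,j^\mu\}^{3-H}\le N^{1-\eta}j^{\mu(2-H+\eta)}$ with $\mu(2-H+\eta)<1$.

**(d) The error in (A.9).** Its contribution to the $p$th derivative, $p=1,2$, is at most a constant times
$$\sum_{1\le h<N}\hat e(h)\,\frac hN\,\Big|\sum_{\mathcal K}w_k(k/K)^pe^{ik\omega_uh}\Big|.$$
The frequencies $k\omega_u$ are separated by $\gtrsim K^{-\mu}$. By (A.5) and the Cauchy–Schwarz inequality, the range $J\le h<2J$ contributes $\lesssim\hat e(J)\sqrt K\,J(J+K^\mu)/N$, uniformly in $u$. Taking expectations and summing over dyadic $J<N$ gives
$$\sqrt K\,(N^{2-H-1/\mu}+K^\mu/N)\lesssim\sqrt K\,N^{-\eta}.\qquad∎$$

### A.4 The initial estimator

Let $N_0$ and $K_0$ be the initial values of $N$ and $K$ in Algorithm 1.

**Lemma 4.** *With probability tending to one, Step 2 gives $|\omega'-\omega|\le3/(N_0K_0)$.*

*Proof.* Apply (A.7) and (A.9) with $N=n$. For each $\hat\gamma(h)$, the term $\mathcal Q$ has variance at most $2n^{-2}\mathrm{tr}(\Sigma^2)\lesssim n^{-\eta}$. The cross terms with the mean have variance $\lesssim n^{1-H}$. The squared mean contributes $O(1/m+m^2/n)$ to $\hat f$ on $\Omega$. Since $m=n^{o(1)}$, we have uniformly on $\Omega$
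$$\hat f(\lambda)=\sum_j|c_j|^2\hat F(\lambda-j\omega)+O_{\mathbb P}(1),\qquad \hat F(x)=\sum_{|h|<m}(1-|h|/m)\hat G(|h|)e^{ihx}.$$
Here $0\le\hat F\le\hat F(0)$, because $\hat F$ is a mixture of convolutions of Fejér kernels. The Gaussian term of $[L]$ gives $\hat F(0)\gtrsim m^{2-H}$. The coefficients of $\hat F$ are non-increasing in $|h|$, so summation by parts over $|h|>1/y$ gives
$$\mathbb E\sup_{\|x\|\ge y}\hat F(x)\lesssim y^{H-2}.$$

Let $\epsilon=|c_1|^2-\max_{k\ge2}|c_k|^2>0$, and fix $J$ with $\sum_{|j|>J}|c_j|^2<\epsilon/2$. Fix disjoint arcs around the points $j\omega$, $|j|\le J$, such that those around $0$ and $-\omega$ miss $\Omega$. Then the following bounds hold uniformly in $\lambda\in\Omega$.

* Outside the arc around $\omega$, $\hat f(\lambda)\le(|c_1|^2-\epsilon/2)\hat F(0)+O_{\mathbb P}(1)$.
* Inside that arc, if $|\lambda-\omega|>3/(N_0K_0)$, then $\hat f(\lambda)\le(\epsilon/2)\hat F(0)+O_{\mathbb P}((N_0K_0)^{2-H})$.

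On the other hand, $\hat f(\omega)\ge|c_1|^2\hat F(0)-O_{\mathbb P}(1)$. Since $N_0K_0=o(m)$, the lemma follows. ∎

### A.5 A central limit theorem for the score

Let $N=n$, and let $K=K_n$ be deterministic with $S\asymp1$. Split $[K,2K)$ into $d\ge1$ equal blocks, and let $B^{(\nu)}$ be the matrix $\partial_uB_u|_{u=0}$ for the $\nu$th block.

**Lemma 5.** *We have $\Gamma_n\to0$ in probability. There are deterministic $s_\nu\asymp\sqrt K$ such that*
$$\big(\mathcal Q(B^{(\nu)};X)/s_\nu\big)_{\nu\le d}\xrightarrow{d}\mathrm N(0,\mathrm{Id}).$$

*Proof.* Let $B$ be a linear combination of the $B^{(\nu)}$ with bounded coefficients. Call $X'$ a *part* of $X$ if it is the centred process obtained by deleting the jumps with $(\xi,T)$ in a given set, and possibly the Gaussian component. Deletion decreases both the spectral density and $[L]$, so the upper bounds of Section A.3 apply to parts. Since $A'(0)=0$, steps (c) and (d) give
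$$\mathbb E|X'^\top BX'-\mathcal Q(B;X')|=o(\sqrt K).\tag{A.11}$$

**Step 1: removing large, long pulses.** Put $\varepsilon_n=1/\log n$. Delete the jumps with $|\xi|>\varepsilon_n$ and $T>\varepsilon_nn$, and call the result $X^\circ$, with covariance matrix $\Sigma^\circ$.

The expected number of deleted jumps with $V>0$ is $\lesssim\varepsilon_n^{-2-H}n^{1-H}\to0$. When there are none, $X-X^\circ$ is a deterministic constant vector with entries $O(\varepsilon_n^{-H}n^{1-H})$, which comes from the compensator. By (A.11) and step (b),
$$\mathcal Q(B;X)=\mathcal Q(B;X^\circ)+o_{\mathbb P}(\sqrt K).$$
By (A.8), the expected contribution of the retained jumps to $\Gamma_n$ is $\lesssim\int_{|\xi|\le\varepsilon_n}\xi^2\ell(d\xi)+\varepsilon_n^{2-H}\to0$. This proves the first claim.

**Step 2: variances.** Define $s_\nu^2=2\,\mathrm{tr}\{(B^{(\nu)}\Sigma^\circ)^2\}$. By (A.10), $s_\nu^2\lesssim K$. Since $a>0$, (A.4) gives $\Sigma^\circ\gtrsim\mathrm{Id}$. By (A.5) and Lemma 1(iii), with $k$ running over the $\nu$th block,
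$$s_\nu^2\gtrsim\mathrm{tr}\{(B^{(\nu)})^2\}\gtrsim\frac1n\sum_{n/4\le h\le n/2}\Big(\sum_kw_k\frac kK\sin(k\omega h)\Big)^2\gtrsim K .$$
For $\nu\ne\nu'$, the last part of Lemma 2 and the rank bound give $|\mathrm{tr}(B^{(\nu)}\Sigma^\circ B^{(\nu')}\Sigma^\circ)|\lesssim Kn^{-\eta}$.

**Step 3: truncation.** Fix a large $T_0$ and write $X^\circ=X^1+X^2$. Here $X^1$ consists of the Gaussian component and the jumps with $|\xi|\le T_0$ and $T\le T_0$. Let $\Sigma_1,\Sigma_2$ be the two covariance matrices, and let $f_2$ be the spectral density of $X^2$. Independence, (A.7) and Lemma 2 give
$$\mathbb E|\mathcal Q(B;X^\circ)-\mathcal Q(B;X^1)|^2\le4\,\mathrm{tr}(B\Sigma^\circ B\Sigma_2)\lesssim\sum_{K\le k<2K}w_k\int f_2(\lambda)\Delta_n(\lambda-k\omega)\,d\lambda .$$
With $\mathcal A=(T_0,\varepsilon_nn]$, we have
$$f_2\lesssim f\int_{\{|\xi|>T_0\}\cup\{|\xi|\le\varepsilon_n\}}\xi^2\ell(d\xi)+f^{\mathcal A}.$$
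Since $\mathbb I\{T>T_0\}\le(T/T_0)^\eta$, (A.1) gives
$$F^{\mathcal A}(x)\lesssim\min\{(\varepsilon_nn)^{2-H},\,T_0^{-\eta}\|x\|^{H-\eta-2}\}.$$
In (A.3), use the first of these bounds for $j=k$ and the second for $j\ne k$. Lemma 1(ii) then yields
$$w_k\int f^{\mathcal A}(\lambda)\Delta_n(\lambda-k\omega)\,d\lambda\lesssim\varepsilon_n^{2-H}+T_0^{-\eta}.$$
Hence $K^{-1}\mathbb E|\mathcal Q(B;X^\circ)-\mathcal Q(B;X^1)|^2$ tends to zero as first $n\to\infty$ and then $T_0\to\infty$.

**Step 4: Lindeberg replacement.** The jump part of $X^1$ is a sum of $O(n)$ independent centred vectors $Z_l$, where $Z_l$ collects the pulses with $s\in(l-1,l]$. Each $Z_l$ is supported on the coordinates in $[l,l+T_0]$ and has uniformly bounded moments of every order. Replace these vectors one at a time by independent Gaussian vectors with the same covariances.

Let $W$ be the sum of all the other terms at a given replacement, including the Gaussian component. Write $B_t$ for the $t$th column of $B$. Columns of Fourier matrices have squared norm $\lesssim K/n$, so Lemma 2 gives
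$$|B_t|^2\lesssim B_t^\top\Sigma^\circ B_t\lesssim K/n .$$
The fourth cumulant of $B_t^\top W$ is $\lesssim|B_t|^4$. Hence $\mathbb E(B_t^\top W)^4\lesssim(K/n)^2$. The entries of $B$ are $O(K/n)$.

Let $Z$ be $Z_l$ or its Gaussian replacement, and put $q(y)=(W+yZ)^\top B(W+yZ)/\sqrt K$ for $0\le y\le1$. In $L^3$, we have $q'=O(n^{-1/2})$ and $q''=O(\sqrt K/n)$. Expand $e^{iq(y)}$ to second order at $y=0$. The expectations of the Taylor polynomials agree for the two choices of $Z$, and the expected remainder is $O(\sqrt Kn^{-3/2})$. The total replacement error is $O(\sqrt{K/n})\to0$.

After all replacements, the quadratic form is $\sum_l\lambda_l\chi_l^2$, with independent $\chi^2_1$ variables. Here $\max|\lambda_l|\lesssim1$ and $\sum\lambda_l^2\lesssim K$ by (A.10), and $\sum\lambda_l=o(\sqrt K)$ by (A.11). Therefore
$$\mathbb E\exp\{i\mathcal Q(B;X^1)/\sqrt K\}=\exp[-\mathrm{tr}\{(B\Sigma_1)^2\}/K]+o(1).$$
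By Steps 1 and 3, the same holds with $X$ and $\Sigma^\circ$ in place of $X^1$ and $\Sigma_1$. Take $B=\sqrt K\sum_\nu t_\nu B^{(\nu)}/s_\nu$. By Step 2, the right-hand side tends to $\exp(-\sum t_\nu^2/2)$. ∎

### A.6 Proofs of Theorems 1 and 2

**Localisation.** By Lemma 3, the event
$$\sup_{u,\omega'}|M(u;\omega')-M(0;\omega')-A(u)+A(0)|\le\varepsilon KS$$
fails with probability $\lesssim\varepsilon^{-2}K^{-1}+\varepsilon^{-1}N^{-\eta}$. Suppose that it holds and that $|\omega'-\omega|\le3/(NK)$. In the coordinate $u$, the window in (1) contains $0$ and lies in $[-6,6]$. Every maximiser $\hat u$ then satisfies $C_1\hat u^2\le\varepsilon$.

Take $\varepsilon=C_1$. The new error is at most $1/(NK)$, which is what the next step requires, since $NK$ at most doubles. The window also contains a point with $|u|\ge3$. So, if $N=n$ and $\Gamma_n\le1$,
$$8C_1KS\le\mathcal O_{n,K}(\omega')\le C_2KS,$$
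where $C_2$ does not depend on $S_0$. Choose $S_0=4^{-\beta}/C_2$.

Sum the failure probabilities over all pairs $(N,K)$ with $S\ge S_0$ that the algorithm can visit. The sum is $\lesssim(\log n)/K_0+N_0^{-\eta}+n^{-\eta}\log n\to0$. By Lemmas 4 and 5, all these steps succeed with probability tending to one.

Step 4 then continues while $S\ge1/(4C_1)$, and stops at the latest when $S<1/C_2$. Doubling $K$ divides $S$ by $4^\beta$, so the algorithm never leaves the range $S\ge S_0$. Thus $\hat K$ lies in a deterministic set of boundedly many candidates, all of order $n^{(2-H)/(2\beta)}$.

**The selected level.** At each candidate level, and at the preceding one, $\varepsilon$ may be taken arbitrarily small. Both the maximiser and the centre of the window are therefore $o_{\mathbb P}(1)$ in the coordinate $u$. Since $\Gamma_n\to0$, whenever the level $K$ is reached,
$$\mathcal O_{n,K}(\omega')/K=o_{n,K}+o_{\mathbb P}(1),\qquad o_{n,K}=K^{-1}\Big(A_G(0)-\min_{|u|\le3}A_G(u)\Big).$$
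The numbers $o_{n,K}$ are deterministic and $\theta$ has a bounded density. With probability tending to one, $\hat K$ thus equals the first candidate with $o_{n,K}<\theta$. That candidate is independent of the data.

**Linearisation.** Fix a candidate $K$. With probability tending to one the maximiser is interior, so $\partial_uM(\hat u;\omega')=0$. By Lemmas 3 and 5,
$$\partial_uM(0;\omega')=Q'(0)+o_{\mathbb P}(\sqrt K),\qquad\sup_{|u|\le|\hat u|}|\partial_u^2M(u;\omega')-A_G''(0)|=o_{\mathbb P}(K),$$
and $-A_G''(0)\asymp K$. Hence
$$\hat u=\frac{Q'(0)}{|A_G''(0)|}+o_{\mathbb P}(K^{-1/2}).$$
With $s_1$ from Lemma 5 for $d=1$, set
$$\sigma_n(K)=\frac{s_1}{nK|A_G''(0)|}\asymp\frac1{nK^{3/2}}\asymp n^{-\rho}\tag{A.12}$$
at the candidate levels, and $\sigma_n(K)=1$ elsewhere. Lemma 5 applies along every sequence of candidates, so conditioning on $\theta$ proves Theorem 1.

The same localisation and linearisation apply to each of the $d$ sub-blocks. By Lemma 5, the $d$ estimation errors are $O_{\mathbb P}(n^{-\rho})$, and their signs are asymptotically independent and symmetric. The interval misses $\omega$ exactly when the errors are all positive or all negative. This proves Theorem 2. ∎

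### A.7 Proofs of the lower bounds

Only Assumption 1 is in force. Let $\mathrm N_\omega$ be the law of the centred Gaussian component of the sample. We compare these laws by circulant embedding, a device known from simulation (Davies and Harte 1987).

**The embedding.** Obtain $\Lambda^\sharp$ from $\Lambda$ by moving its mass on $(n,\infty)$ to the barycentre $T^\sharp=n+G(n)/g(n)\asymp n$. Put
$$G^\sharp(h)=\int(T-h)_+\Lambda^\sharp(dT),\qquad F^\sharp=\int\Phi_T\,\Lambda^\sharp(dT).$$
Then $G^\sharp=G$ on $[0,n]$, $G^\sharp$ vanishes beyond $T^\sharp$, and $G^\sharp(h)\lesssim(1+h)^{1-H}$. By (A.1),
$$F^\sharp(x)\asymp(\|x\|+1/n)^{H-2},\qquad|(F^\sharp)'(x)|\lesssim(\|x\|+1/n)^{H-3}.\tag{A.13}$$
Define
$$f_\omega^\sharp(\lambda)=\sum_j|c_j|^2F^\sharp(\lambda-j\omega)+\sum_{|h|<n}e_\omega(|h|)e^{-ih\lambda}.$$
Durations above $n$ contribute $O(g(n))$ to each $e_\omega(h)$. Hence $f_\omega^\sharp\ge f^{(0,n]}-O(n^{1-H})\gtrsim1$ for large $n$, by (A.4). The second sum in $f_\omega^\sharp$ is bounded, so
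$$f_\omega^\sharp(\lambda)\gtrsim1+\sum_j|c_j|^2F^\sharp(\lambda-j\omega).\tag{A.14}$$

Take an odd integer $n'>2T^\sharp+1$ with $n'\asymp n$, and let $\mathcal G$ be the grid $\{2\pi l/n':0\le l<n'\}$. Consider the centred circulant Gaussian vector with eigenvalues $af_\omega^\sharp(\lambda)$, $\lambda\in\mathcal G$. Its first $n$ coordinates have law $\mathrm N_\omega$.

Symmetric circulants share an eigenbasis. Two centred normal laws with variances $x$ and $y$ have Hellinger affinity $(1-z^2)^{1/4}\ge1-z^2$, where $z=(x-y)/(x+y)$. Therefore
$$d_{TV}(\mathrm N_\omega,\mathrm N_{\omega+\delta})^2\lesssim\sum_{\lambda\in\mathcal G}\Big(\frac{f_{\omega+\delta}^\sharp(\lambda)-f_\omega^\sharp(\lambda)}{f_\omega^\sharp(\lambda)}\Big)^2.\tag{A.15}$$
By (A.2) and Parseval's identity, the terms $e_\omega$ contribute $O(n^2\delta^2)$ to this sum.

By (A.4), shifting $\mathrm N_\omega$ by a vector $z$ costs $O(|z|)$ in total variation. The integral $\int_0^T\varphi(\omega u)du$ is Lipschitz in $\omega$ with constant $O(1+T)$. The dependence of the mean on $\omega$ thus costs $O(\sqrt n\,\delta)$.

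**Proof of Theorem 3.** (i) Let $0\le\delta\le1/\bar r_n$ and $\mathcal J=\{j:n^{2-H}|c_j|^2\ge1\}$. For $j\in\mathcal J$ we have $|j|\delta\le1/n$. By (A.13) and (A.14), these harmonics contribute to (A.15) at most a constant times
$$\sum_{\lambda\in\mathcal G}\max_{j\in\mathcal J}\frac{j^2\delta^2}{(\|\lambda-j\omega\|+1/n)^2}\lesssim n^2\delta^2\sum_{j\in\mathcal J}j^2 .$$
For the other harmonics, bound the denominator below by a constant. By Parseval's identity, they contribute at most a constant times
$$n\sum_hG^\sharp(|h|)^2\Big|\sum_{j\notin\mathcal J}|c_j|^2e^{ij\omega h}(e^{ij\delta h}-1)\Big|^2 .$$
For $h\ne0$, the functions $\omega\mapsto e^{ij\omega h}$ are orthogonal on $[0,2\pi]$. The integral of the last display over $\Omega$ is therefore $\lesssim\delta^2n^{6-2H}\sum_{j\notin\mathcal J}j^2|c_j|^4$. Altogether,
$$\int_\Omega d_{TV}(\mathbb P_\omega,\mathbb P_{\omega+\delta})\,d\omega\lesssim\delta\bar r_n .\tag{A.16}$$

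It suffices to treat small $x$. Put $q=\lfloor(3x)^{-1/2}\rfloor$ and $\delta_l=3lx/\bar r_n$ for $0\le l<q$. The events $\{\bar r_n|\tilde\omega_n-\omega-\delta_l|\le x\}$ are disjoint, so
$$\sum_{l<q}\mathbb P_{\omega+\delta_l}\big(\bar r_n|\tilde\omega_n-\omega-\delta_l|\le x\big)\le1+\sum_{l<q}d_{TV}(\mathbb P_\omega,\mathbb P_{\omega+\delta_l}).$$
Integrate over $\Omega$ and divide by $q$. The shifts change each integral by $o(1)$. The left side of (2) is thus $\lesssim1/q+qx\lesssim\sqrt x$.

(ii) For $\ell=0$, use $\bar r_n\lesssim r_n$. For finite $\ell$, it suffices to prove (A.16) with an additional $o(1)$, for $\delta$ a small fixed multiple of $1/r_n$. Couple the two processes by giving them the same jumps $(\xi_l,s_l,T_l)$, and condition on these.

With probability tending to one, no jump of duration above $T_n=n^{1/H}\log n$ affects the sample. Let $z\in\mathbb R^n$ be the difference between the two sums of the remaining pulses. As above, $|\mathbb Ez|^2\lesssim n\delta^2$. Moreover,
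$$\mathbb E|z-\mathbb Ez|^2\lesssim n\int_0^{T_n}\{\varphi((\omega+\delta)u)-\varphi(\omega u)\}^2g(u)\,du .$$
Take $\sigma$ slightly below $\min\{1,\beta-1/2\}$, so that $2\sigma+1>H$ and $H\rho>1+1/(2\sigma)$. By Parseval's identity, the squared difference integrates over $\omega\in\Omega$ to $O((1+1/u)(\delta u)^{2\sigma})$. Hence
$$\int_\Omega\mathbb E|z|^2d\omega\lesssim n\delta^2+n\delta^{2\sigma}T_n^{2\sigma+1-H}\to0 .$$
A shift by $z$ costs $O(|z|)$ in total variation, which gives the required bound. The last assertion of the theorem follows from Fatou's lemma on letting $x\to0$. ∎

**Proof of Theorem 4.** Let $\delta=3\varepsilon/n$ with $\varepsilon\le1$, and fix $\vartheta$ with $\max\{1/2,2-H\}<\vartheta<1$. Put $y=n\|j\delta\|$. We claim that, on any translate of $\mathcal G$,
$$\sum_x\Big(\frac{F^\sharp(x-j\delta)}{F^\sharp(x)}-1\Big)^2\lesssim y^{2\vartheta}.$$
For $y\le1$, (A.13) bounds the sum by $O(y^2)$. For $y>1$, the points with $n\|x\|>2y$ contribute $\lesssim\sum_{l\gtrsim y}(y/l)^2\lesssim y$. The others contribute $\lesssim y+y^{4-2H}\sum_{1\le l\lesssim y}l^{2H-4}$. This proves the claim.

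The points $j\omega_0$ take finitely many values modulo $2\pi$. By (A.14), $f^\sharp_{\omega_0}(\lambda)\gtrsim F^\sharp(\lambda-j\omega_0)$ therefore holds uniformly over all $j$ with $c_j\ne0$. Bounded variation gives $|c_j|\lesssim1/|j|$. By (A.15) and Minkowski's inequality,
$$d_{TV}(\mathbb P_{\omega_0},\mathbb P_{\omega_0+\delta})\lesssim\varepsilon+\sum_j|c_j|^2(|j|\varepsilon)^\vartheta\lesssim\varepsilon^\vartheta .$$
Choose $\varepsilon$ so that this distance is at most $1/2$. The two success events are disjoint, so the two error probabilities add up to at least $1/2$. This proves the first assertion.

For the second, consider for $l\in\mathbb N$ the sets
$$\{\omega\in\Omega:\mathbb P_\omega(a_n|\tilde\omega_n-\omega|\le l)\ge4/5\text{ for all }n\ge l\}.$$
They are closed, since $\mathbb P_\omega$ is continuous in total variation for fixed $n$. By the first assertion, they have empty interior. Their union contains every $\omega$ at which the error is $O_{\mathbb P}(1/a_n)$. ∎
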